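# Equilibrium Prices in Air-Credit Markets Can Disclose Almost All Private Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari et al. (2024) allocate airspace through a market in savable air-credits and compute its fractional competitive equilibrium without collecting valuations. We ask how much of the valuations the equilibrium prices must disclose. The worst-case answer has a sharp threshold in the budget. Let routes be worth at most one credit, and give every vehicle $w$ credits.

For every $w\in(0,1)$, we construct polynomial-size background traffic for $n$ vehicles that each privately want or do not want each of $k$ departure times. If these $nk$ bits are uniformly random and $n/\log k\to\infty$, then with high probability the prices of *every* equilibrium reveal all but a vanishing fraction of them. This persists for approximate equilibria with a constant error depending only on $w$. No choice of algorithm, encryption or trusted intermediary prevents it.

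For $w\ge1$, budgets do not bind. At constant accuracy and with boundedly many constrained edges per route, $O(\log nk)$ bits per private vehicle then suffice on average. If oversubscription is also bounded, polylogarithmically many bits suffice for each individual vehicle.

## 1 Introduction

A service provider (SP) for advanced air mobility must divide limited airspace among operators who regard their preferences as commercially sensitive. Maheshwari et al. (2024) propose a mechanism with two aims. It uses an artificial currency, so that wealthy operators cannot buy up the airspace. It also finds prices by exchanging demands and price signals, so that no operator hands over its valuations. The SP posts the prices of a fractional competitive equilibrium and then rounds the allocation.

There is reason to hope that little is disclosed in this way. A vehicle may have many routes, but it makes a single choice among them, and naming one of $k$ routes takes only $\log_2k$ bits. If the intermediate messages reveal more, they could be hidden by secure computation. The prices cannot be hidden, since the vehicles must respond to them. This leads to our question:

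> How much must equilibrium prices disclose about the vehicles' valuations, and does replacing money by air-credits change the answer?

We show that it changes the worst-case answer exponentially. Measure values in credits, let the largest possible value be $1$, and let $w$ be the common budget.

For $w<1$, we construct a market with $n$ *target* vehicles, each with two-valued preferences over $k$ departure times. Suppose that the number of targets wanting each time is known. Then, in every equilibrium of small constant error, **a target's route costs more than a fixed public amount exactly when that target wants it** (Theorem 4.1). Approximate counts give almost complete recovery. Such counts are available for random valuations when $n\gg\log k$ (Corollary 4.2). When $n\gg k\log k$, a randomly chosen market can estimate them itself, whatever the two-valued profile (Corollary 4.3). The construction uses two regions, bounded capacities, and menus consisting of delays of one trajectory. Its background traffic is designed adversarially.

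For $w\ge1$, credits behave like money. We give two protocols for this case (Theorems 5.1 and 5.2). Take the market above with $n=k$ and change nothing except the budget. The unavoidable disclosure falls from $(1-o(1))k$ to $O(\log k)$ bits per target.

### 1.1 Related Works

Markets in artificial currency were developed by Hylland and Zeckhauser (1979) and Budish (2011). The airspace market builds on the constrained Fisher markets of Jalota et al. (2023), and Kim et al. (2026) study a dynamic credit economy for airport slots. These works do not quantify disclosure.

The closest privacy results are reconstruction arguments for markets with money. Hsu et al. (2014) show that equilibrium prices cannot be differentially private when supplies are constant. Huang and Zhu (2018) bound the supply needed for jointly private packing. These results say that some information must leak. We show that almost all of it can be forced to leak. Theorem 5.1 shows that this cannot happen with money, given long public menus, bounded route length and constant accuracy.

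Nisan and Segal (2006) relate the communication needed for efficient allocation to supporting prices. Dobzinski, Nisan and Oren (2014) show that interaction allows approximate matchings to be found with few bits per bidder. For approximate Nash equilibria, Babichenko and Rubinstein (2017) prove strong communication lower bounds, and Göös and Rubinstein (2018) obtain $N^{2-o(1)}$ bits for $N\times N$ games. The Nash bounds concern the conversation, while the equilibrium itself has a short description. Our bound concerns the output, holds for independent uniform inputs, and has leading constant one.

Markets with budgets are known to simulate circuits, as PPAD-hardness proofs show (Othman et al., 2016; Chen et al., 2022; Deligkas et al., 2024; Braverman et al., 2026). We use the Pure-Circuit gates of Deligkas et al. (2022), and Lemma 4.5 adapts their sampling argument. That argument evaluates many copies of a circuit. A private vehicle cannot be copied, so all of its values must be extracted through one lottery. The controller that does this (Proposition 4.6) is our main new ingredient. Its quotas recall the linking mechanisms of Jackson and Sonnenschein (2007).

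Our protocols combine known techniques: column generation, used for air traffic by Balakrishnan and Chandran (2017), exponential penalties (Plotkin et al., 1995), and compression of successive differences (Gorbunov et al., 2021).

### 1.2 Organization

Section 2 gives the model and Section 3 explains the construction informally. Sections 4 and 5 treat $w<1$ and $w\ge1$. Sections 6 and 7 give limitations and conclusions. Appendix A realizes our markets on a time-extended graph, and Appendix B contains the remaining proofs.

## 2 Model of the Airspace Market

We consider one auction of Maheshwari et al. (2024). Let $E$ be the set of capacity-constrained edges of the time-extended graph, with capacities $\ell_e\ge1$. Other edges carry no price. We identify a route $s$ with its set of constrained edges, and its price is $p(s)=\sum_{e\in s}p_e$.

Each vehicle $u\in U$ has a public menu $R_u$ and may also drop out at no cost, which is the option $\varnothing$. It receives a lottery $x_u$ over $R_u\cup\{\varnothing\}$. The load of edge $e$ is $y_e=\sum_u\sum_{s\ni e}x_{u,s}$.

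Unspent credits buy an outside option of positive linear value. We can therefore express each vehicle's values in credits, net of its drop-out value. We assume that the resulting values satisfy $v_{u,s}\in[0,1]$, with $v_{u,\varnothing}=0$. Given the budget $w>0$, vehicle $u$ maximizes its *surplus*:

$$
\mathrm{OPT}_u(p)=\max_{x_u}\ \sum_s x_{u,s}\big(v_{u,s}-p(s)\big)\qquad\text{s.t.}\qquad\sum_sx_{u,s}\,p(s)\le w .
$$

**Definition 2.1.** A pair $(x,p)$ with $p\ge0$ is an *$\varepsilon$-equilibrium* if:

- (i) every vehicle $u$ spends at most $w+\varepsilon$ and has surplus at least $\mathrm{OPT}_u(p)-\varepsilon$;
- (ii) $y_e\le(1+\varepsilon)\ell_e$ for every $e$;
- (iii) $y_e\ge(1-\varepsilon)\ell_e$ whenever $p_e>\varepsilon$.

For $\varepsilon=0$ this is a fractional competitive equilibrium, and one always exists. To see this, apply Kakutani's theorem to the demand correspondences and a price setter who maximizes $\sum_ep_e(y_e-\ell_e)$ over $[0,2]^E$. Demand is upper hemicontinuous because $w>0$ and dropping out is free. At a fixed point, an underloaded edge has price $0$. An overloaded edge would have price $2$, at which nobody demands it.

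The next lemma lets us specify routes as arbitrary sets.

**Lemma 2.2.** *Every market whose routes are nonempty subsets of $E$ can be realized on a time-extended graph with two regions and polynomial horizon. Each menu consists of one trajectory delayed by $0,2,4,\dots$ steps.*

## 3 High-level Overview of the Construction

Write $z_{ut}=1$ if target $u$ wants its $t$-th route, and call $(z_{ut})_u$ *column* $t$. The prices of the background edges hold a table in which some entries are *marked*, meaning "possibly wanted".

All unmarked entries can be checked at once. Make their routes cheap and the marked routes expensive. If no target flies, every wanted entry is marked. Marked entries cannot be checked this way, but counting limits the false marks. If column $t$ has $q_t$ wanted entries and at most $q_t$ marks, then every mark is correct.

It remains to force the market to hold such a table. A clock passes over the columns, reads the current one at an intermediate price, and is pushed backward if the check fails. An equilibrium has no history, however. The table need not contain anything that was read, and the clock could rest halfway because the check is only marginally violated. We design the rules so that the check has a definite outcome in every equilibrium. The clock must then be at an end of its range. At the start there is nothing to fail, so the clock is at the finish.

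## 4 Disclosure by Prices: Design and Analysis

**Theorem 4.1.** *For every $w\in(0,1)$ there are constants $\varepsilon_0>0$, $V\in(0,w)$ and $C$ with the following property. For all $n,k\ge1$ and quotas $q_1,\dots,q_k\in\{0,\dots,n\}$, there is a market of size polynomial in $n$ and $k$, with common budget $w$, in which:*

- *each of $n$ targets $u$ has $k$ routes $s_{u1},\dots,s_{uk}$, and every other vehicle has fixed values and at most two routes;*
- *capacities are at most $C$, routes have at most $8$ constrained edges, and each edge $e$ occurs in the menus of at most $6\ell_e$ vehicles.*

*Let target $u$ value $s_{ut}$ at $Vz_{ut}$, where $z\in\{0,1\}^{n\times k}$ is any matrix with $\sum_uz_{ut}\le q_t$ for all $t$. Then in every $\varepsilon_0$-equilibrium, the matrix $\hat z_{ut}=\mathbf 1[\,p(s_{ut})>V\,]$ satisfies*

$$
\hat z\ge z\qquad\text{and}\qquad\sum_u\hat z_{ut}\le q_t\quad\text{for all }t .
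$$

*In particular, $\hat z=z$ if the column sums of $z$ equal the quotas.*

The market does not depend on $z$. For example, take two targets, exactly one of which wants each departure time. One fixed market then distinguishes all $2^k$ profiles by its prices.

Below, $H_2$ is the binary entropy function and $I$ is mutual information in bits.

**Corollary 4.2 (Random valuations).** *Fix $w,\beta\in(0,1)$ and suppose $\gamma:=\sqrt{2\ln(2k/\beta)/n}\le1/2$. Take the market of Theorem 4.1 with $q_t=\lfloor(1+\gamma)n/2\rfloor$, and let $z$ be uniformly random. With probability at least $1-\beta$, in every $\varepsilon_0$-equilibrium $\hat z$ has at most $\gamma nk$ wrong entries. Any mechanism that posts $\varepsilon_0$-equilibrium prices $p$ with probability at least $1-\varphi$ satisfies*

$$
I(z;p)\ge\big(1-H_2(\gamma)-\beta-\varphi\big)\,nk-1 .
$$

Publishing all target valuations would disclose $nk$ bits, so the bound is asymptotically tight as $\gamma,\beta,\varphi\to0$.

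**Corollary 4.3 (No prior).** *Fix $w,\beta,\gamma\in(0,1)$, and let $n\ge kr/\gamma$ with $r=\lceil\ln(2k/\beta)/(2\gamma^2)\rceil$. There is a distribution over markets with the structure of Theorem 4.1 such that the following holds for every $z\in\{0,1\}^{n\times k}$. With probability at least $1-\beta$, in every $\varepsilon_0$-equilibrium $\hat z$ has at most $4\gamma nk$ wrong entries.*

We build the market in three steps.

### 4.1 Step 1: Logic Gates from Budget Constraints

A *network* consists of wires that read $0$, $1$ or $\bot$. The readings $0$ and $1$ are *pure*. Each wire is a *sensor* or the output of a gate, and cycles are allowed. There are two gates.

- **NOR** has at most two inputs. It reads $1$ if all inputs read $0$, and $0$ if some input reads $1$.
- **PURIFY** has one input and two outputs. At least one output is pure, and both copy the input if it is pure.

Our networks have sensors $F_u$ and $S_{ut}$, which observe whether target $u$ flies and whether it uses $s_{ut}$. They also have two designated wires $A_{ut},B_{ut}$ that control the price of $s_{ut}$. We call $s_{ut}$ *wanted* if $z_{ut}=1$.

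**Lemma 4.4.** *Fix $w\in(0,1)$. There are $\varepsilon_0,V,C$ such that every such network has a polynomial-size market with the structure in Theorem 4.1 and the following property. For every $z$, every $\varepsilon_0$-equilibrium determines readings that obey all gates and satisfy:*

- **(S)** *$S_{ut}$ reads $1$ if $u$ takes $s_{ut}$ with probability at least $0.4$, and $0$ if that probability is at most $0.3$. $F_u$ reads $1$ if $u$ flies with probability at least $0.8$, and $0$ if that probability is at most $0.7$.*
- **(T1)** *The routes of $u$ that are unwanted or have $A=B=1$ have total probability at most $0.1$.*
- **(T2)** *If a wanted route of $u$ has $B=0$, then $u$ flies with probability at least $0.9$.*
- **(T3)** *If a wanted route of $u$ has $A=B=0$, then its routes with $A=1$ have total probability at most $0.1$.*
- **(T4)** *A target's route costs more than $V$ if $A=B=1$, and less than $V$ if $B=0$.*

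Only this step uses $w<1$. A gate is operated by vehicles that almost surely buy its input edges and spend their remaining credits on its output edge. Input prices therefore affect the output, while the load on the inputs stays essentially fixed.

### 4.2 Step 2: From Gates to Controllers

A *controller* has registers with ranges $\{0,\dots,M_i\}$ and a Boolean circuit. A *sample* assigns a value to each register and a bit to each sensor. From a sample, the circuit computes some output bits and one vote, *up* or *down*, for each register.

**Lemma 4.5** (after Deligkas et al., 2022). *Every controller has a network, of size polynomial in its circuit size and $\sum_iM_i$, with the following property. Any readings that obey the gates determine a nonempty family of samples such that:*

- *(a) the values of each register differ by at most one across the samples;*
- *(b) a pure sensor has its reading in every sample;*
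- *(c) if all samples vote up on register $i$, it equals $M_i$ in all of them, and if all vote down, it equals $0$ in all of them;*
- *(d) if an output bit has the same value in all samples, its wire reads that value.*

### 4.3 Step 3: A Controller that Reads the Valuations

The registers are a clock $\tau\in\{0,\dots,4k\}$ and cells $m_{ut}\in\{0,1,2,3\}$. Within a sample:

- cell $(u,t)$ is *marked* if $m_{ut}=0$;
- column $t$ is *over quota* if $N_t=\{u:m_{ut}\le2\}$ has more than $q_t$ elements;
- the *phase* of column $t$ is $\tau-4(t-1)$, truncated to $\{0,\dots,4\}$.

The outputs and the votes on cells are as follows.

| Phase | $(A_{ut},B_{ut})$ | Vote up on $m_{ut}$ exactly when |
|---|---|---|
| 0 | $(1,1)$ | never |
| 1 | $(1,0)$ | never |
| 2 | $(1,0)$ | $m_{ut}\ge2$ or $S_{ut}=0$ |
| 3 | $(1,0)$ | $m_{ut}\ge2$ or column $t$ is over quota |
| 4 | $(1,1)$ if marked, $(0,0)$ otherwise | $m_{ut}\ge2$ or column $t$ is over quota |

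Target $u$ *raises the alarm* in a sample if $F_u=1$ and $S_{ut}=0$ for all its marked cells $(u,t)$. The vote on the clock is down if some target raises the alarm, and up otherwise.

**Proposition 4.6.** *Build the market of this controller by Lemmas 4.5 and 4.4, and suppose $\sum_uz_{ut}\le q_t$ for all $t$. In every $\varepsilon_0$-equilibrium, all samples have $\tau=4k$ and the same marks. Every wanted cell is marked, and column $t$ has at most $q_t$ marks.*

By (d) and (T4), $\hat z$ is then the indicator of the marked cells. This proves Theorem 4.1.

## 5 Algorithmic Design when Budgets Do Not Bind

In this section $w\ge1$ and $\varepsilon\in(0,1)$. Values are arbitrary numbers in $[0,1]$. Menus have at most $k$ routes, and routes have at most $L$ constrained edges.

### 5.1 Total Disclosure

As in Section 4, suppose that $n$ vehicles are private and that the SP knows the values of the others. Let $\tilde v$ be $v$ rounded down to a multiple of $\varepsilon/2$. Put $K=\ln(2L+1)/\varepsilon$ and

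$$
\psi(a)=\frac{e^{K(a-1+\varepsilon)_+}-1}{L},\qquad
W(x)=\sum_{u,s}\tilde v_{u,s}x_{u,s}-\sum_e\ell_e\int_0^{y_e/\ell_e}\psi(a)\,da .
$$

**Algorithm 1.** The SP keeps a list of options for each vehicle. Initially it is $\{\varnothing\}$ for a private vehicle and contains all options for any other. Ties are broken by a fixed rule.

1. The SP maximizes $W$ over lotteries supported on the lists and posts $p_e=\psi(y_e/\ell_e)$.
2. Let $g_u$ be the maximum of $\tilde v_{u,s}-p(s)$ over the list of $u$. If some private vehicle has a route with $\tilde v_{u,s}-p(s)>g_u+\varepsilon/2$, the first such vehicle reports $(u,s,\tilde v_{u,s})$. The SP adds $s$ to its list and returns to step 1.
3. Otherwise the SP outputs $(x,p)$.

**Theorem 5.1.** *For $w\ge1$, Algorithm 1 outputs an $\varepsilon$-equilibrium that respects budgets and capacities exactly, after at most $128\,n\,\varepsilon^{-3}\ln(2L+1)$ reports. Its transcript and output are determined by the public data and $O\big(n\,\varepsilon^{-3}\log(2L)\log(2nk/\varepsilon)\big)$ further bits.*

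No vehicle spends more than $1$ under Algorithm 1, so its output is also an $\varepsilon$-equilibrium when $1-\varepsilon\le w<1$. Hence $\varepsilon_0$ in Theorem 4.1 must tend to zero as $w\to1$.

### 5.2 Disclosure by Each Vehicle

We can also protect every vehicle separately, with no values known in advance.

**Theorem 5.2.** *Let $w\ge1$, and suppose that each edge $e$ occurs in the menus of at most $\Delta\ell_e$ vehicles, where $\Delta\ge1$. For every $\beta\in(0,1)$ there is a randomized protocol in which each vehicle sends at most*

$$
\mathrm{poly}\big(L,\ \Delta,\ 1/\varepsilon,\ \log(2k|U||E|/\beta)\big)
$$

*bits. The SP then posts prices, and each vehicle computes its own lottery. The result is an $\varepsilon$-equilibrium with probability at least $1-\beta$.*

In this protocol (Appendix B.6), vehicles send short random summaries of the changes in their smoothed demand. The markets of Theorem 4.1 satisfy the structural hypotheses with $L=8$ and $\Delta=6$.

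## 6 Limitations

- (i) Theorem 4.1 is a worst-case result. Its background traffic is engineered and much larger than the set of targets, and $\varepsilon_0$ is small. We make no claim about typical traffic.
- (ii) The targets have two-valued preferences that need not decrease with delay. We do not prove recovery of arbitrary real values.
- (iii) Capacities are bounded, so one vehicle can noticeably affect an edge. Markets in which all capacities are large may behave differently.
- (iv) We study fractional equilibria with truthful, price-taking vehicles. The rounding step of Maheshwari et al. starts from the fractional prices, so it does not undo the disclosure.

## 7 Conclusions

Artificial currency and non-disclosure can conflict. Whenever the budget is below the largest route value, there are markets whose equilibrium prices publish almost all of the targets' two-valued preferences. Once the budget reaches that value, the same markets can be approximately cleared with exponentially less disclosure per target. A general privacy guarantee for air-credit markets must therefore restrict the instances or relax the equilibrium requirement.

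## Appendix A: Realization on the Time-Extended Graph

*Proof of Lemma 2.2.* Let $E=\{e_1,e_2,\dots\}$, and let every menu have at most $k'$ routes. Take adjacent regions $r_0$ and $r_1$. Identify $e_i$ with the arrival edge of $r_1$ at time $2k'i$, and leave all other edges unconstrained.

Consider a vehicle with routes $s_0,s_1,\dots$. Its undelayed trajectory starts in $r_0$ at time $1$. It is in $r_1$ exactly at the times $2k'i-2j$ with $e_i\in s_j$, and in $r_0$ otherwise. These times are even, so each visit is a new arrival.

After a delay of $2j$, the trajectory uses $e_i$ exactly when $2k'i-2j=2k'i'-2j'$ for some $i',j'$ with $e_{i'}\in s_{j'}$. Since $|j-j'|<k'$, this forces $i'=i$ and $j'=j$. The delayed trajectory therefore uses exactly the constrained edges in $s_j$. ∎

## Appendix B: Proof of Theoretical Results

### B.1 Proof of Lemma 4.4

**Construction.** Put

$$
\delta=\frac{\min\{w,1-w\}}{20},\qquad h=\frac{\delta(1-w)}{100},\qquad\zeta=\frac1{100}.
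$$

Each wire is an edge $e$, with *level* $a_e=(p_e-\delta+h)/h$. It reads $0$ if $a_e\le\zeta$, reads $1$ if $a_e\ge1-\zeta$, and reads $\bot$ otherwise.

Wire $e$ has a set $I_e$ of at most two other wires as inputs. It also has an integer $Q_e\ge2$ and a number $\pi_e\in[\delta/2,2\delta]$, both chosen below. Double negations copy pure readings, so by inserting them we may assume that each wire is an input of at most two wires. Let $D_e=\sum_{j:\,e\in I_j}4Q_j$, and give $e$ the capacity $\ell_e=Q_e+D_e$. Add the following for each wire.

- There are $\ell_e+1$ *floor vehicles* with the single route $\{e\}$, of value $\delta-h$.
- There is a *toll edge* $e'$ of capacity $4Q_e+1$. It has $4Q_e+2$ vehicles with the single route $\{e'\}$, of value $c_e=w-|I_e|(\delta-h)-\pi_e/4\in(w/2,w)$.
- There are $4Q_e$ *drivers*. Each has a base route $I_e\cup\{e'\}$ of value $1-\delta$ and an extended route $I_e\cup\{e',e\}$ of value $1$.

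At most one target will use each wire $e$. Let $d_e\in[0,1]$ be the load it contributes. Wire $e$ occurs in at most $D_e+4Q_e+\ell_e+2\le6\ell_e$ menus, and toll edges satisfy the same bound. Each $Q_e$ will be bounded in terms of $w$, so all capacities are too.

Fix an $\varepsilon$-equilibrium. All constants below depend only on $w$, and $\varepsilon$ is sufficiently small in terms of them.

**An exchange argument.** A lottery that spends at most $w+\varepsilon$ has surplus at most $\mathrm{OPT}_u+\varepsilon/w$. Indeed, scaling its route probabilities by $w/(w+\varepsilon)$ makes it affordable, and $\mathrm{OPT}_u\le1$. Now suppose that some options are worse than an option $s$ by a positive constant, and that moving their probability to $s$ keeps spending at most $w+\varepsilon$. Then (i) implies that their total probability is $O(\varepsilon)$. We use this repeatedly.

**Price ranges.** Let $\rho=\zeta h/100$. If $p_{e'}<c_e-\rho$, the single-route vehicles of $e'$ put load $4Q_e+2-O(\varepsilon)$ on it, violating (ii). If $p_{e'}>c_e+\rho$, its load is at most $4Q_e+O(\varepsilon)$, violating (iii). Hence $|p_{e'}-c_e|\le\rho$.

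Similarly, if $a_e<-\zeta$, the floor vehicles overload $e$. If $a_e>1+\zeta$, the floor vehicles and drivers of $e$ put only $O(\varepsilon)$ on it. Its load is then at most $D_e+1+O(\varepsilon)$, violating (iii). Hence every level lies in $[-\zeta,1+\zeta]$.

**Drivers.** Let $b$ be the price of the base route of a driver of $e$. The price ranges give

$$
\Big|\,4(w-b)-\Big(\pi_e-4h\sum_{i\in I_e}a_i\Big)\Big|\le4\rho,\tag{1}
$$

and in particular $0<w-b<p_e$. Put $\theta=(\delta-p_e)_+/p_e$, so that $\theta\le(1-w)/50$.

The driver can obtain surplus $1-\delta-b+\theta(w-b)$. It does so by always flying, and by extending with probability $(w-b)/p_e$ if $p_e<\delta$.

Suppose it actually flies with probability $f$ and takes the extended route with probability $g$. Let $\sigma=w-fb-gp_e\ge-\varepsilon$ be its unspent budget. Its surplus is

$$
f(1-\delta-b)+g(\delta-p_e)\le f(1-\delta-b)+\theta(w-fb-\sigma).
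$$

By (i),

$$
(1-f)(1-\delta-b-\theta b)+\theta\sigma\le\varepsilon .
$$

Since $1-\delta-b-\theta b\ge(1-w)/2$, we obtain

$$
f=1-O(\varepsilon),\qquad g\le\frac{w-b}{p_e}+O(\varepsilon).\tag{2}
$$

If $e$ does not read $1$, then $\theta\ge\zeta h/\delta$. In that case $\sigma=O(\varepsilon)$, and the bound on $g$ is an equality up to $O(\varepsilon)$.

**Response of a wire.** Define

$$
P_e=\frac{\pi_e-4h\sum_{i\in I_e}a_i}{1-d_e/Q_e},\qquad P_e'=\frac{4Q_e(w-b)}{Q_e-d_e}.
$$

By (1), $|P_e-P_e'|\le8\rho<\zeta h/10$. By (2), the drivers of other wires put load $D_e-O(\varepsilon)$ on $e$.

If $e$ does not read $1$, then (ii) gives $4Q_e(w-b)/p_e\le Q_e-d_e+O(\varepsilon)$. Thus $P_e'\le p_e+O(\varepsilon)$, where $p_e<\delta-\zeta h$.

If $e$ does not read $0$, its floor vehicles contribute $O(\varepsilon)$. Then (iii) and (2) give $P_e'\ge p_e-O(\varepsilon)$, where $p_e>\delta-h+\zeta h$. Consequently,

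$$
P_e\ge\delta\ \Rightarrow\ e\text{ reads }1,\qquad
P_e\le\delta-h+\zeta h/2\ \Rightarrow\ e\text{ reads }0.\tag{3}
$$

**Gates.** Take $Q_e=1+\lceil4\delta/(\zeta h)\rceil$ and $\pi_e=\delta-h+\alpha h$, with $\alpha\in\{2,3\}$. The numerator of $P_e$ lies in $(0,2\delta)$, so $P_e$ exceeds it by an amount in $[0,\zeta h/2]$. By (3), the wire reads $1$ if $\alpha-4\sum_ia_i\ge1$, and $0$ if $\alpha-4\sum_ia_i\le0$.

The choice $\alpha=2$ gives NOR. For PURIFY, feed one input of level $a$ to two wires, with $\alpha=2$ and $\alpha=3$. Both negate a pure input. The first reads $0$ if $a\ge1/2$ and the second reads $1$ if $a\le1/2$, so one of them is always pure. Negating both gives PURIFY.

**Sensors.** Take $I_e=\emptyset$, $Q_e=2$ and $\pi_e=\delta(1-d^*/2)$. Use $d^*=0.4$ for $S_{ut}$ and $d^*=0.8$ for $F_u$. Then $P_e=\delta(2-d^*)/(2-d_e)$. This is at least $\delta$ if $d_e\ge d^*$, and at most $20\delta/21<\delta-h$ if $d_e\le d^*-0.1$. With the routes defined next, (3) gives (S).

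**Targets.** Route $s_{ut}$ consists of $F_u$, $S_{ut}$, three fresh copies of $A_{ut}$ and three fresh copies of $B_{ut}$. Its price is $8(\delta-h)+h\Sigma$, where $\Sigma$ is the sum of the eight levels. This is less than $w$, so every lottery of a target is affordable. Put $V=8(\delta-h)+5.5h$. The level bounds give:

| Readings | $A=B=0$ | $B=0$ | $A=1$ | $A=B=1$ |
|---|---|---|---|---|
| $\Sigma$ | $\le2.08$ | $\le5.08$ | $\ge2.92$ | $\ge5.92$ |

This proves (T4). It also gives a surplus gap of at least $0.4h$ in each of three comparisons:

- dropping out beats any route that is unwanted or has $A=B=1$;
- a wanted route with $B=0$ beats dropping out;
- a wanted route with $A=B=0$ beats any route with $A=1$.

The exchange argument now gives (T1)–(T3), for an $\varepsilon_0$ that does not depend on $k$ or on the network. ∎

### B.2 Proof of Lemma 4.5

Represent register $i$ by $M_i$ wires, with its value being the number of ones. Let $J$ be the total number of register and sensor wires, and let $M=\max_iM_i$.

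Feed each of these wires into a binary tree of PURIFY gates with $(M+1)(J+1)$ leaves. At most one leaf of each tree is impure, and all leaves copy a pure root. Use the $c$-th leaves of all trees as inputs to the $c$-th copy of the circuit, built from NOR gates. All but at most $J$ copies have pure inputs. Those copies compute correctly, and their inputs are the samples. This gives (b).

The AND and OR gates built from NOR respect a deciding pure input. By induction, a monotone circuit reads $1$ if it evaluates to $1$ when every $\bot$ is replaced by $0$. It reads $0$ if it evaluates to $0$ when every $\bot$ is replaced by $1$. Threshold functions have monotone circuits of polynomial size, for example from sorting networks.

Let the $j$-th wire of register $i$ be the output of such a circuit, testing whether at least $j(J+1)$ copies vote up on $i$. Suppose $g$ samples vote up. The wire reads $1$ if $g\ge j(J+1)$, and $0$ if $g+J<j(J+1)$. At most one $j$ satisfies neither condition, which gives (a).

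If all samples vote up, then $g>M(J+1)$ and all these wires read $1$. If none does, they all read $0$. This gives (c). Using the threshold $J+1$ for each output bit gives (d). ∎

### B.3 Proof of Proposition 4.6

Call a property *common* if it holds in all samples or in none. Properties (a) and (c) give two rules for a cell.

- **(Top)** If every sample with $m_{ut}\ge2$ votes up on the cell, then $m_{ut}=3$ is common.
- **(Bottom)** If every sample with $m_{ut}\le1$ votes down on the cell, then being marked is common.

For (Top), one sample with value $3$ forces all samples to have value at least $2$. All then vote up, so all have value $3$. The proof of (Bottom) is symmetric.

**Claim 1.** *If column $t$ has phase 3 or 4 in every sample, then it is within quota and its marks are common.*

By (Top), $N_t$ is the same in all samples. If $|N_t|>q_t$, all samples vote up on all cells of the column. Then $N_t=\emptyset$ by (c), a contradiction. So the column is within quota, and (Bottom) applies. This proves Claim 1.

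By (a), we can choose $t\in\{1,\dots,k\}$ and $j\in\{0,1,2,3\}$ such that every clock value lies in $\{4(t-1)+j,\ 4(t-1)+j+1\}$. In every sample, earlier columns have phase 4, later columns have phase 0, and column $t$ has phase $j$ or $j+1$. By Claim 1, the marks in earlier columns are common. If $j=0$, all samples vote down on column $t$, so all its cells are marked.

**Claim 2.** *For any such $(t,j)$, the alarm is common. It is raised exactly when some wanted cell in columns $1,\dots,t$ is unmarked.*

*Case 1: some wanted cell $(u,t')$ with $t'<t$ is unmarked.* Its route has $A=B=0$ by (d). By (T2) and (S), $F_u$ reads $1$.

Let $(u,t'')$ be a cell that is marked in some sample. We check that $A_{ut''}=1$ in all samples. If column $t''$ has phase at most 3 in all samples, this is immediate from the table. Otherwise it has phase 3 or 4 in all samples, so the cell is marked in all of them by Claim 1, and again $A_{ut''}=1$.

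By (d), (T3) and (S), $S_{ut''}$ reads $0$. Hence $u$ raises the alarm in every sample.

*Case 2: all wanted cells in earlier columns are marked.* Every target route outside column $t$ is then unwanted or has $A=B=1$. By (T1), each target puts at most $0.1$ on those routes, and their sensors read $0$. If $z_{ut}=0$, then (T1) covers all routes of $u$. So $F_u$ and $S_{ut}$ read $0$, and $u$ raises no alarm.

We next show that the mark of each wanted cell $(u,t)$ is common. This is already known for $j=0$, and it follows from Claim 1 for $j=3$.

For $j\in\{1,2\}$, every route of column $t$ has $B=0$. By (T1), (T2) and (S), the sensor $S_{u't}$ reads $z_{u't}$ for every target $u'$.

- If $j=1$, both phases vote down on a wanted cell of value at most $1$. So (Bottom) applies.
- If $j=2$, then (Top) shows that $N_t$ is the same in all samples. Suppose $|N_t|>q_t$. Since $\sum_{u'}z_{u't}\le q_t$, some $u'\in N_t$ has $z_{u't}=0$. Samples in phase 2 vote up on this cell because $S_{u't}=0$. Samples in phase 3 vote up because the column is over quota. Thus $m_{u't}=3$, contradicting $u'\in N_t$. So the column is within quota. Both phases then vote down on a wanted cell of value at most $1$, and (Bottom) applies.

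Now let $(u,t)$ be wanted and marked. If $u$ takes $s_{ut}$ with probability at least $0.4$, then $S_{ut}$ reads $1$. Otherwise $u$ flies with probability at most $0.5$, and $F_u$ reads $0$. Either way, $u$ raises the alarm in no sample.

Finally, let $(u,t)$ be wanted and unmarked. Then $j\ge1$, and $B_{ut}=0$ in all samples. So $F_u$ reads $1$ by (T2), while the route sensors of $u$ outside column $t$ read $0$. Hence $u$ raises the alarm in every sample. This proves Claim 2.

**Conclusion.** Suppose the alarm is raised. All samples then vote down on the clock, so $\tau=0$ in all of them. Apply Claim 2 with $(t,j)=(1,0)$. All cells of column 1 are marked, so there is no alarm, a contradiction.

Hence no sample has an alarm, and $\tau=4k$ in all samples. Claim 2 with $(t,j)=(k,3)$ shows that every wanted cell is marked. Claim 1 gives the remaining assertions, since every marked cell of column $t$ is counted in $N_t$. ∎

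### B.4 Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* By Hoeffding's inequality, a column sum differs from $n/2$ by more than $\gamma n/2$ with probability at most $2e^{-\gamma^2n/2}=\beta/k$. If no column does so, Theorem 4.1 applies. Column $t$ then has at most $q_t-\sum_uz_{ut}\le\gamma n$ errors.

Under the mechanism, $\hat z$ is a function of $p$. It lies within Hamming distance $\gamma nk$ of $z$ with probability at least $1-\beta-\varphi$. Conditioning on the indicator of this event gives

$$
H(z\mid p)\le1+nkH_2(\gamma)+(\beta+\varphi)nk .
$$

Subtracting this from $H(z)=nk$ proves the bound. ∎

*Corollary 4.3.* Choose disjoint groups $G_1,\dots,G_k$ of $r$ targets uniformly at random. For $u\in G_t$, let the controller always output $(1,0)$ on route $t$ and $(1,1)$ on the other routes. By (T1), (T2) and (S), the sensor $S_{ut}$ reads $z_{ut}$.

Run the controller of Section 4.3 on the remaining targets, with quotas

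$$
q_t=\Big\lfloor n\Big(\gamma+\frac1r\sum_{u\in G_t}S_{ut}\Big)\Big\rfloor
$$

computed by the circuit. By (b), these quotas are the same in all samples, so the proof of Proposition 4.6 is unchanged.

Apply Hoeffding's inequality for sampling without replacement. With probability at least $1-\beta$, every $t$ satisfies $\sum_uz_{ut}\le q_t\le\sum_uz_{ut}+2\gamma n$, where the sums run over all targets. Each column then has at most $2\gamma n+kr$ errors among the remaining targets and at most $kr$ among the sampled ones. The total is at most $4\gamma n$ per column. ∎

### B.5 Proof of Theorem 5.1

**Correctness.** We have $\partial W/\partial x_{u,s}=\tilde v_{u,s}-p(s)$. At a maximizer, every option used by $u$ therefore attains $g_u\ge0$. So every used route costs at most $1\le w$.

Since $\psi(1)=2$, no edge is overloaded. By the definition of $\psi$, a positive price implies $y_e>(1-\varepsilon)\ell_e$. At termination, every option of $u$ has true surplus at most $g_u+\varepsilon$, while its lottery has true surplus at least $g_u$. This verifies Definition 2.1.

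**Number of reports.** Suppose $u$ reports $s$. Replace $x_u$ by $(1-\theta)x_u+\theta\mathbf 1_s$, for $0\le\theta\le\varepsilon/(32K)$. Each normalized load $y_e/\ell_e$ changes by at most $\theta$. Hence each $p_e$ changes by at most $(e^{K\theta}-1)(p_e+1/L)$.

The route $s$ and the routes used by $x_u$ initially cost at most $1$. Each of their prices therefore changes by at most $2(e^{K\theta}-1)\le4K\theta\le\varepsilon/8$. The derivative of $W$ along the segment starts above $\varepsilon/2$, so it stays above $\varepsilon/4$. Each report thus raises the maximum of $W$ by at least $\varepsilon^2/(128K)$.

The total rise is at most $n$. Indeed, making all private vehicles drop out gives a solution feasible for the initial lists, loses value at most $n$, and does not increase the penalty. There are therefore at most $128Kn/\varepsilon^2$ reports. Each takes $O(\log(2nk/\varepsilon))$ bits, and their sequence determines the execution. ∎

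### B.6 Proof of Theorem 5.2

**Smoothed demand.** Put $\eta=\varepsilon/\ln(4k\Delta)$. Let $x_u(p)$ choose each option $s$ with probability proportional to $\exp((v_{u,s}-p(s))/\eta)$. Its surplus is within $\eta\ln(k+1)\le\varepsilon$ of that of the best option. In particular the surplus is at least $-\varepsilon$, so spending is at most $1+\varepsilon$. Thus (i) holds at all prices.

Let $Y_e(p)$ be the resulting load divided by $\ell_e$. If $p_e\ge2$, then $Y_e(p)\le\Delta ke^{-1/\eta}\le1/4$.

Use the norm $\|a\|^2=\sum_e\ell_ea_e^2$, which dominates the maximum norm. In the corresponding inner product, $-Y$ is the gradient of the convex function $\eta\sum_u\ln\sum_s\exp((v_{u,s}-p(s))/\eta)$.

Let $d_u=\|x_u(p)-x_u(p')\|_1$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $d_u\le\eta^{-1}\max_s|p(s)-p'(s)|$. The Cauchy–Schwarz inequality gives

$$
\sum_ud_u^2\le\frac{L\Delta}{\eta^2}\|p-p'\|^2,\qquad\|Y(p)-Y(p')\|^2\le L\Delta\sum_ud_u^2.\tag{4}
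$$

So $Y$ is $\Lambda$-Lipschitz, with $\Lambda=L\Delta/\eta$. Put $\mu=\varepsilon/8$ and $\kappa=1/(\Lambda+\mu)\le1$. The map $p\mapsto p+\kappa(Y(p)-\mathbf 1-\mu p)$ has a self-adjoint Jacobian with eigenvalues in $[0,1-\kappa\mu]$. It is therefore $(1-\kappa\mu)$-Lipschitz.

**Algorithm 2.** Start with $p^0=0$ and a running estimate $\hat Y=0$. Interpret $x_u(p^{-1})$ as $0$. For $t=0,\dots,T$:

1. Vehicle $u$ forms the vector $g$ of route coordinates of $x_u(p^t)-x_u(p^{t-1})$. It sends the least power of two $a_u\ge\max\{\|g\|_1,2^{-T}\}$. Note that $a_u\le2$.
2. It sends $N$ independent draws. Each is $(s,\operatorname{sign}g_s)$ with probability $|g_s|/a_u$, and blank with the remaining probability.
3. For each draw $(s,\pm)$ and each $e\in s$, the SP adds $\pm a_u/(N\ell_e)$ to $\hat Y_e$. Call the result $\hat Y^t$.
4. The SP sets $p^{t+1}=\big(p^t+\kappa(\hat Y^t-\mathbf 1-\mu p^t)\big)_+$.

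The outcome is $p^T$, with the lotteries $x_u(p^T)$.

**The steps become small.** Let $\xi^t=\hat Y^t-Y(p^t)$. Given the past, the draws are independent and unbiased. Also $a_u^2\le4\|g\|_1^2+4^{-T}$. For $t\ge1$, (4) therefore gives

$$
\mathbb E\big[\|\xi^t-\xi^{t-1}\|^2\mid\text{past}\big]\le\frac LN\sum_ua_u^2\le\frac{4\Lambda^2}{N}\|p^t-p^{t-1}\|^2+\frac{L|U|}{N}4^{-T}.
$$

Take $N\ge16\Lambda^2/\mu^2$, which is at least $L$. Let $\rho_t=(\mathbb E\|p^{t+1}-p^t\|^2)^{1/2}$. Taking positive parts is nonexpansive, so

$$
\rho_t\le(1-\kappa\mu/2)\rho_{t-1}+\kappa\,2^{-T}\sqrt{|U|}.
$$

Moreover, $\|p^1\|\le\kappa\|\hat Y^0\|\le2\kappa|U|\sqrt L$. Hence $\rho_T\le\kappa\varepsilon\beta/8$ for some $T=O\big((\kappa\mu)^{-1}\log(2\Lambda|U|/(\varepsilon\beta))\big)$ that does not depend on $N$. By Markov's inequality, $\|p^{T+1}-p^T\|\le\kappa\varepsilon/4$ with probability at least $1-\beta/2$.

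**The estimate stays accurate.** Each $\xi_e^T$ is a sum of at most $(T+1)N\Delta\ell_e$ martingale differences, each bounded by $4/(N\ell_e)$. Require also that $N\ge512(T+1)\Delta\varepsilon^{-2}\ln(4|E|/\beta)$. Azuma's inequality and a union bound give $\max_e|\xi_e^T|\le\varepsilon/4$ with probability at least $1-\beta/2$.

**Market clearing.** On these two events, step 4 gives $Y_e(p^T)\le1+\mu p_e^T+\varepsilon/2$. This proves (ii) when $p_e^T\le2$, and larger prices were handled above. If $p_e^T>\varepsilon$, then $p_e^{T+1}>0$, so no truncation occurs in step 4. Hence $Y_e(p^T)\ge1-\varepsilon/2$, which proves (iii).

Each vehicle sends $O\big(T(N\log(2k)+\log T)\big)$ bits. With the least admissible $N$, this has the stated form. ∎
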